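\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}

\title{Smoothness-Adaptive Dynamic Pricing with Discontinuous Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Jiang (2023) showed that a seller facing a self-similar, $\beta$-H\"older demand function can attain regret $\widetilde O(T^{\frac{\beta+1}{2\beta+1}})$ without knowing $\beta$. A single atom in the distribution of valuations violates their hypothesis. We extend their theorem to demand functions that are the sum of such a smooth part, a nonincreasing step function with $K$ levels, and an arbitrary nonincreasing remainder of total drop $\rho$. Nothing is assumed about the locations, spacing or sizes of the jumps. For $\beta>1$ we prove that the minimax regret is, up to logarithmic factors,
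\[
\min\Big\{T^{2/3},\ K^{\frac{2(\beta-1)}{3(2\beta+1)}}\,T^{\frac{\beta+1}{2\beta+1}}+\sqrt{KT}+\rho^{\frac{\beta-1}{3\beta}}\,T^{2/3}\Big\}.
\]
Whenever this is polynomially smaller than $T^{2/3}$, our policy attains it without knowing the value of $\beta$. In particular, the rate of Ye and Jiang survives any finite, unknown number of jumps. When the number of jumps grows, a power of it multiplies the smooth rate.
\end{abstract}

\section{INTRODUCTION}

A seller who does not know the demand curve has to learn it from the same prices that generate revenue. In the basic model, the seller posts a price $p_t$ in each of $T$ periods and observes a random demand with mean $f(p_t)$. The regret is the revenue lost against the best fixed price. If $f$ is only known to be nonincreasing, the optimal regret is $\widetilde\Theta(T^{2/3})$ \citep{KL03}. If $f$ is $\beta$-H\"older, it is $\widetilde\Theta(T^{\frac{\beta+1}{2\beta+1}})$ \citep{WCS21,YJ23}. The main theorem of \citet[Theorem 4]{YJ23} attains the second rate without knowledge of $\beta$, provided that $f$ is self-similar. \citet{GZ25} also dispense with knowledge of the H\"older constant.

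These adaptive theorems ask the whole market to be smooth. If a positive share of buyers have the same valuation, for instance because they compare with a competitor's price, then demand jumps and lies in no H\"older class. A small group of buyers with irregular valuations can also destroy smoothness. One can fall back on the rate $T^{2/3}$, or treat the irregular part as model error and pay $T$ times its size. This leads to our question:

\emph{How much of the smoothness-adaptive guarantee remains when only part of the demand is smooth?}

We answer it up to logarithmic factors.
\begin{itemize}
\item \textbf{Adaptivity without Continuity:} We allow a step function with $K$ levels and an arbitrary nonincreasing remainder of total drop $\rho$. Theorem~\ref{thm:main} bounds the regret of a policy that knows neither $\beta$ nor the H\"older and self-similarity constants. The case $K=1$, $\rho=0$ is the theorem of Ye and Jiang. Their rate persists under any finite, unknown number of jumps (Corollary~\ref{cor:finite}).

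\item \textbf{Matching Lower Bound:} The dependence on $T$, $K$ and $\rho$ is optimal, even for known $\beta$ (Theorem~\ref{thm:lower}). It is not the sum of the smooth rate and the rate $\sqrt{KT}$ for step functions. For $\beta=2$, $K=T^{1/5}$ and $\rho=0$, both of these equal $T^{3/5}$, but the minimax regret is $\widetilde\Theta(T^{47/75})$.

\item \textbf{Limits of Adaptation:} Our policy takes upper bounds $K$ and $\rho$ as inputs. Some such information is necessary: no policy is optimal both for smooth demand and for polynomially many jumps (Theorem~\ref{thm:noK}).
\end{itemize}

\paragraph{Organization and Notation}
Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:prelim} gives the model and a policy for known smoothness. Section~\ref{sec:adapt} states the lower bounds, Section~\ref{sec:alg} treats the adaptive policy, and Section~\ref{sec:concl} concludes. Proofs not given in the main text are in the supplement.

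We write $|A|$ for Lebesgue measure and put $\Lambda=\lceil\ln^2T\rceil$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln T$. Constants $c,C>0$ may change from line to line. They, and the meaning of ``large $T$'', may depend on the parameters $\beta,\beta_{\min},l,L,M,\pmin,\kappa$ introduced below, but never on $T,K,\rho$ or $f$.

\section{RELATED LITERATURE}\label{sec:lit}

\paragraph{Pricing with Smooth or Discontinuous Demand}
The policies of \citet{WCS21}, \citet{YJ23} and \citet{GZ25} fit local polynomials to the demand. With features, \citet{GZMZ26} treat H\"older links and \citet{XW26} treat non-Lipschitz demand.

Two papers on jumps are closest to ours. \citet{CCP19} show that pure step functions with $K$ levels have regret $\widetilde\Theta(\sqrt{KT})$. We borrow their idea of locating drops by noisy bisection, and the term $\sqrt{KT}$ in our lower bound is essentially theirs. \citet{dBK20} allow jumps between parametric pieces. We know of no earlier result that exploits nonparametric smoothness $\beta>1$ in the presence of jumps. Our use of one-sided continuity goes back to \citet{KL03}; see also \citet{DGSW23}.

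\paragraph{Continuum-Armed Bandits}
Adapting to smoothness has a polynomial cost in general \citep{LC18,H19}, and the proof of Theorem~\ref{thm:noK} follows the scheme of those lower bounds. Self-similarity removes the cost in additive, contextual and single-index bandits \citep{CP22,GMW22,MC26}. These three works assume H\"older rewards. Like them and \citet{YJ23}, we first estimate $\beta$ and then plug the estimate in.

\paragraph{Adaptivity in Statistics}
Self-similarity comes from the theory of adaptive confidence sets \citep{PT00,GN10}. The usual estimators of $\beta$ mistake a jump for roughness. We suppress jumps by truncating small-scale increments, an idea taken from volatility estimation \citep{M09}.

\section{PRELIMINARIES}\label{sec:prelim}

\paragraph{Problem Description}
Prices lie in $\cP=[\pmin,1]$, where $0<\pmin<1$. Given the past and $p_t=p$, the demand $d_t$ has a law that depends only on $p$, with mean $f(p)$. Demand is bounded, and we scale it to lie in $[0,1]$.

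\begin{definition}[H\"older Class]
Let $k=\lceil\beta\rceil-1$. A function $g$ on $\cP$ belongs to $\cH(\beta,L)$ if $|g^{(i)}|\le L$ for $0\le i\le k$, and $|g^{(k)}(p)-g^{(k)}(p')|\le L|p-p'|^{\beta-k}$ for all $p,p'$.
\end{definition}

\begin{definition}[Partly Smooth Demand]
For an integer $K\ge1$ and $\rho\in[0,1]$, the class $\cD(\beta,L,K,\rho)$ consists of all $f:\cP\to[0,1]$ of the form
\[
f=g+\lambda+\zeta .
\]
Here $g\in\cH(\beta,L)$, the function $\lambda$ is nonincreasing and takes at most $K$ values, and $\zeta$ is nonincreasing with $\zeta(\pmin)-\zeta(1)\le\rho$.
\end{definition}

For example, let $f(p)$ be the probability that a valuation is at least $p$. The law of the valuation may consist of a smooth density, $K-1$ atoms, and an arbitrary measure of mass $\rho$. The direction of the jumps matters: an upward jump followed closely by a downward one could not be found by any policy.

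As in \citet{YJ23}, the seller knows a range $[\beta_{\min},\beta_{\max}]$ that contains $\beta$, with $\beta_{\min}>0$. We put $l=\lceil\beta_{\max}\rceil-1$, so that $\beta\le l+1$.

\paragraph{Policy and Regret}
Let $r(p)=pf(p)$, $r^*=\sup r$ and $\Delta(p)=r^*-r(p)$. A policy $\pi$ may randomize and may depend on $T$. Its regret is $R_T^\pi(f)=\E\sum_{t\le T}\Delta(p_t)$. Put
\[
\theta=\frac{\beta+1}{2\beta+1},\qquad \gamma=\frac{2(\beta-1)}{3(2\beta+1)}.
\]
Our target rate is
\begin{equation}\label{eq:rate}
\cR_T=\begin{cases}
T^\theta,&\beta\le1,\\[2pt]
\min\big\{T^{2/3},\ K^\gamma T^\theta+\sqrt{KT}+\rho^{\frac{\beta-1}{3\beta}}T^{2/3}\big\},&\beta>1.
\end{cases}
\end{equation}
Since $\lambda+\zeta$ is nonincreasing, every $f\in\cD(\beta,L,K,\rho)$ satisfies
\begin{equation}\label{eq:oneside}
r(p')-r(p)\le(L+1)(p'-p)^{\min\{\beta,1\}}\qquad\text{for }p<p'.
\end{equation}

To \emph{estimate $f(p)$ to accuracy $e$} means to post $p$ for $\lceil\Lambda/e^2\rceil$ periods and average the demands. By Hoeffding's inequality, the error exceeds $e$ with probability at most $2\exp(-2\Lambda)$.

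\paragraph{Non-Adaptive Pricing}
Suppose that a value $b$ for the smoothness is supplied. If $b\le1$, we use the \emph{grid policy}: divide $\cP$ into $\lceil T^{1/(2b+1)}\rceil$ equal bins and run successive elimination on their left endpoints.

If $b>1$, we cannot fit polynomials to $f$. Instead we measure slopes over very short random steps, most of which contain no jump. A bound on the slope of the smooth part limits how fast revenue can rise, and bisection finds the places where it falls. Slopes can be measured cheaply only at nearly optimal prices, and these may form a fragmented set. The next lemma shows that measurements on any such set control a fixed fraction of it.

\begin{lemma}\label{lem:remez}
Let $l\ge1$ and $\alpha=1/(2l(l+1))$. Let $A$ be a finite union of bounded intervals with $|A|>0$. There is an interval $I(A)$ in the convex hull of $A$ such that $|A\cap I(A)|\ge\alpha|A|$ and, for every polynomial $P$ of degree less than $l$,
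\[
\Big|\Big\{x\in A:\ 3l^2|P(x)|\ge\sup_{I(A)}|P|\Big\}\Big|\ge\alpha|A| .
\]
\end{lemma}

This is an inequality of Remez type whose constants do not depend on how sparse $A$ is. Algorithm~\ref{alg:sbp} applies it repeatedly. The algorithm keeps a list $S$ of closed intervals, which we identify with their union, and an estimate $\tau$ of $r^*$. It works with the function
\[
F(p)=f(p)-\tau/p ,
\]
whose estimates $\hat F$ are obtained from those of $f$. Its parameters are
\begin{equation}\label{eq:param}
h=\max\big\{(K^2/T)^{\frac1{2b+1}},\ \rho^{1/b}\big\},\qquad n=(Th^{2b+1})^{1/3},\qquad \eps=\sqrt{(n/h+K)/T}.
\end{equation}
One pass through the outer loop is a \emph{phase}. Lines \ref{ln:a}--\ref{ln:b} form a \emph{slope test}. If a phase accepts no interval, the algorithm posts $\pmin$ from then on.

\begin{algorithm}[!htb]
\caption{Slope-and-Bisection Pricing (\texttt{SBP})}\label{alg:sbp}
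\begin{algorithmic}[1]
\Require $T$, $l$, $K$, $\rho$, and a smoothness value $b\in(1,l+1]$
\State Divide $\cP$ into $\lceil1/h\rceil$ equal closed bins. Let $S$ list the bins and the singleton $\{\pmin\}$.
\State Set $\tau=0$ and $\eta=1/64$.
\While{$\eta\ge\eps$}
 \For{each bin $W$}
  \State Let $A$ list the intervals of $S$ that lie in $W$ and have positive length.
  \While{$|A|>T^{-3}$}
   \State With $N_A$ the number of intervals in $A$, set $\delta=n\eta/|A|$ and $y=\frac{\alpha|A|}{16(N_A+K)}$.\label{ln:a}
   \For{each of $\Lambda$ independent uniform points $X\in A$}
    \If{$[X,X+y]$ lies in one interval of $A$}
     \State Estimate $F$ at both ends to accuracy $\delta y$. Set $Z=(\hat F(X+y)-\hat F(X))/y$.
    \Else
     \State Set $Z=0$.
    \EndIf
   \EndFor
   \State Let $q$ be the $\lceil\alpha\Lambda/2\rceil$-th largest value of $|Z|$. Set $\sigma=\Lambda(q+\delta)$.\label{ln:b}
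   \State Cut the intervals of $A$ at the endpoints of $I=I(A)$.
   \State Remove the pieces inside $I$ from $A$, and call \textsc{Refine} on each.
  \EndWhile
  \State \emph{Drop} the intervals that remain in $A$.
 \EndFor
 \State If the singleton is in $S$, estimate $F(\pmin)$ to accuracy $\eta$ and accept the singleton.
 \State Give each accepted interval the \emph{score} $\tau+x\hat F(x)$, where $x$ is its left endpoint.
 \State Reset $\tau$ to the highest score, and $S$ to the accepted intervals with score at least $\tau-13\eta$.
 \State Halve $\eta$.
\EndWhile
\State Post any price in $S$ for the remaining periods.
\Statex
\Procedure{Refine}{$[x,x']$}
 \State Estimate $F(x)$ and $F(x')$ to accuracy $\eta$.
 \State If $\sigma(x'-x)\le\eta$ and $\hat F(x)-\hat F(x')\le3\eta$, \emph{accept} the interval.
 \State Otherwise, \emph{drop} it if $x'-x\le T^{-3}$, and call \textsc{Refine} on both halves if $x'-x>T^{-3}$.
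\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{ADAPTIVITY WITH PARTLY SMOOTH DEMAND}\label{sec:adapt}

\subsection{Self-Similarity Condition}

Even without jumps, adaptation to $\beta$ requires an additional assumption \citep[Theorem 1]{YJ23}. We impose self-similarity on the smooth part only. Let
\[
\omega(g,s)=\sup\Big\{\Big|\sum_{i=0}^{l+1}(-1)^i\binom{l+1}{i}g(x+iu)\Big|:\ 0\le u\le s,\ [x,x+(l+1)u]\subset\cP\Big\}.
\]
Taylor's theorem gives $\omega(g,s)\le Cs^\beta$ for $g\in\cH(\beta,L)$.

\begin{definition}[Self-Similar Smooth Part]\label{def:ss}
The class $\cF(\beta,L,M,K,\rho)$ consists of those $f\in\cD(\beta,L,K,\rho)$ that have a decomposition with $\omega(g,s)\ge Ms^\beta$ for all $s\in(0,1]$.
\end{definition}

Ye and Jiang require a cell of length $2^{-j}$ on which $g$ is at sup-distance at least $M_22^{-j\beta}$ from its $L_2$ projection onto polynomials of degree at most $l$. Their proof uses this at a level $j$ that grows with $T$, so we read it as holding for all $j>M_1$.

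Their condition implies ours. The projection is bounded in sup-norm by a constant depending on $l$. By Whitney's theorem \citep{DL93}, the best polynomial approximation on an interval of length at most $s$ has error at most $C\omega(g,s)$. Hence $\omega(g,2^{-j})\ge cM_22^{-j\beta}$ for $j>M_1$. As $\omega$ is nondecreasing in $s$, their class lies in $\cF(\beta,L,M,1,0)$ for some $M>0$.

\subsection{Limits of Adaptation}

Self-similarity reveals $\beta$, but it says nothing about the number of jumps. In this subsection and the next, demands are Bernoulli.

\begin{theorem}\label{thm:noK}
For every $1<\beta\le l+1$ and $L>0$ there is $M>0$ with the following property. Let $K=\lceil T^\kappa\rceil$ with $0<\kappa<1/3$. If a policy $\pi$ has regret $\widetilde O(T^\theta)$ uniformly over $\cF(\beta,L,M,1,0)$, then
\[
\sup_{f\in\cF(\beta,L,M,K,0)}R_T^\pi(f)=\widetilde\Omega\big(K^{\gamma/\theta}T^\theta\big).
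\]
\end{theorem}

For $\kappa\le3/(2\beta+7)$ and $\rho=0$ we have $\cR_T\asymp K^\gamma T^\theta$. Since $\theta<1$, such a policy misses $\cR_T$ by a polynomial factor.

\subsection{Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $0<\beta\le l+1$ and $L>0$ there are $M,c>0$ such that, for large $T$ and all $K\ge1$ and $\rho\in[0,1]$,
\[
\inf_\pi\ \sup_{f\in\cF(\beta,L,M,K,\rho)}R_T^\pi(f)\ge c\,\cR_T .
\]
For $\beta\ge1$ the supremum may be restricted to nonincreasing $f$.
\end{theorem}

The factor $K^\gamma$ comes from the following construction. Start from a demand with constant revenue, and let its smooth part rise by $h^\beta$ across a bin of length $h$. Cancel the rise with $K$ equal downward steps. The resulting sawtooth cannot be detected when $h^{2\beta+1}\approx K^2/T$. Now postpone $K^{1/3}$ consecutive steps and take them all at once. This creates a peak that is much narrower than any H\"older bump of the same height.

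\section{ALGORITHM AND REGRET ANALYSIS}\label{sec:alg}

\subsection{Algorithm Description}

Algorithm~\ref{alg:adapt} reconstructs $g$, up to an additive constant, by summing clipped increments of the demand at random prices. After clipping, each jump contributes very little, whatever its size. The algorithm then reads $\beta$ off the reconstruction at a single scale.

Put $\beta_0=\min\{\beta_{\min},1\}$. We assume that, for some fixed $\kappa>0$,
\begin{equation}\label{eq:range}
K\le T^{\frac{\beta_0}{4-\beta_0}-\kappa},\qquad \rho\le T^{-\kappa}.
\end{equation}
When $\beta_{\min}\ge1$, the first condition reads $K\le T^{1/3-\kappa}$. Then \eqref{eq:range} covers every case in which $\cR_T$ is polynomially smaller than $T^{2/3}$.

\begin{algorithm}[!htb]
\caption{Adaptive Slope-and-Bisection Pricing (\texttt{ASBP})}\label{alg:adapt}
\begin{algorithmic}[1]
\Require $T$, $\beta_{\min}$, $l$, $K$, $\rho$
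\State Set $\delta_0=\max\{\rho,(K^{2/\beta_0}/\sqrt{KT})^{\beta_0/5}\}$, $\ y=(\delta_0/(K\Lambda))^{1/\beta_0}$ and $n_0=\lceil\Lambda^3y^{2\beta_0-2}\delta_0^{-2}\rceil$.
\For{$i=1,\dots,n_0$}
 \State Draw $X_i$ uniformly from $[\pmin,1-y]$. Estimate $f(X_i)$ and $f(X_i+y)$ to accuracy $y^{\beta_0}$.
 \State Let $D_i$ be $\hat f(X_i+y)-\hat f(X_i)$, clipped to $[-\Lambda y^{\beta_0},\Lambda y^{\beta_0}]$.
\EndFor
\State On the grid that divides $\cP$ into $\lceil\delta_0^{-1/\beta_0}\rceil$ equal parts, set
\[
\hat g(p)=\frac{1-y-\pmin}{n_0\,y}\sum_{i:\,X_i\le p}D_i .
\]
\State Set $s=\delta_0^{1/(l+2)}$. Let $\hat\omega$ be $\omega(\hat g,s)$, with the supremum restricted to progressions of grid points.
\State Let $\hat\beta$ be $\ln\hat\omega/\ln s$, clipped to $[\beta_{\min},l+1]$.
\State Until period $T$, run the grid policy (if $\hat\beta\le1$) or \texttt{SBP} (if $\hat\beta>1$) with $b=\hat\beta$.
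\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of Estimation}

\begin{theorem}\label{thm:est}
Let $f\in\cF(\beta,L,M,K,\rho)$ and assume \eqref{eq:range}. For large $T$, computing $\hat\beta$ takes at most $\sqrt{KT}$ periods, and $|\hat\beta-\beta|\le C/\ln T$ with probability at least $1-1/T$.
\end{theorem}

\subsection{Regret Analysis}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\beta\in[\beta_{\min},\beta_{\max}]$ and $L,M>0$, and assume \eqref{eq:range}. For large $T$ and every $f\in\cF(\beta,L,M,K,\rho)$, the policy \texttt{ASBP} satisfies
\[
\sum_{t=1}^T\Delta(p_t)\le C\,\cR_T\ln^{14}T
\]
with probability $1-O(1/T)$, and also in expectation. The policy does not use $\beta$, $L$, $M$ or $\kappa$.
\end{theorem}

The main step is a bound for the non-adaptive policies. It does not need self-similarity.

\begin{lemma}\label{lem:sbp}
Let $f\in\cD(\beta,L,K,\rho)$ and $|b-\beta|\le C_0/\ln T$. For large $T$, each of the following holds with probability $1-O(1/T)$, with constants that may also depend on $C_0$.
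\begin{enumerate}
\item[(a)] If $b\le1$ and $\beta\le1$, the grid policy has $\sum_t\Delta(p_t)\le CT^\theta\sqrt{\ln T}$.
\item[(b)] If $1<b\le l+1$, $\beta\ge1$, $K\le T^{1/3}$ and $\rho\le1/\ln T$, then \texttt{SBP} has $\sum_t\Delta(p_t)\le C\Lambda^7\cR_T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The estimation stage costs at most $\sqrt{KT}\le\cR_T$. Condition on its outcome, in the event of Theorem~\ref{thm:est}. For large $T$, $\hat\beta\le1$ implies $\beta\le1$, and $\hat\beta>1$ implies $\beta\ge1$. The second stage uses fresh observations, so Lemma~\ref{lem:sbp} applies. The exceptional events add $O(1)$ to the expectation, because $\Delta\le1$.
\end{proof}

Taking $K=\lceil\ln T\rceil$ and $\rho=0$ gives a policy that needs no information about the jumps.

\begin{corollary}\label{cor:finite}
There is a policy, depending only on $T$, $\pmin$ and $[\beta_{\min},\beta_{\max}]$, with regret $\widetilde O(T^{\frac{\beta+1}{2\beta+1}})$ on every demand function $g+\lambda$, where $g$ is $\beta$-H\"older and self-similar and $\lambda$ is a nonincreasing step function with finitely many jumps.
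\end{corollary}

Theorem~\ref{thm:main} also improves on treating the remainder as model error. For $\beta=2$, $K=1$ and $\rho=T^{-1/4}$, it gives $\widetilde O(T^{5/8})$, whereas $\rho T=T^{3/4}$.

For known $\beta$, the minimax regret is $\widetilde\Theta(\cR_T)$ for all $K$ and $\rho$. Lemma~\ref{lem:sbp} and Theorem~\ref{thm:lower} leave only the case $\beta>1$ with $K>T^{1/3}$ or $\rho>1/\ln T$. There $\cR_T=\widetilde\Theta(T^{2/3})$, and part (a) applies with smoothness $1$.

\section{CONCLUSION}\label{sec:concl}

Smoothness-adaptive pricing does not need a continuous demand curve. It suffices that the irregular part of demand be nonincreasing, and \eqref{eq:rate} gives its cost up to logarithmic factors. We have not optimized these factors or studied running time. When $\beta_{\min}<1$, we do not know the largest range of $K$ in which adaptation is free. The best trade-off for an unknown, polynomially large $K$ also remains to be determined.

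\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\noindent Throughout the supplement, $T$ is large.

\section{PROOFS OF THE LOWER BOUNDS}

\subsection{A Testing Lemma}

The following change-of-measure argument is standard.

\begin{lemma}\label{lem:test}
Let $N\ge4$, and let $f_0,\dots,f_N$ take values in $[c_0,1-c_0]$. Let $B_1,\dots,B_N$ be disjoint subsets of $Q\subset\cP$. Suppose that $\sum_{i\ge1}(f_i-f_0)^2\le2a^2\mathbf 1_Q$, and that under $f_i$ every price outside $B_i$ has $\Delta\ge\pmin a/2$. Suppose that, under $f_0$, a policy spends at most $T'$ periods in $Q$ in expectation, where
\[
a^2T'\le c_1N,\qquad c_1=c_0(1-c_0)/16 .
\]
Then $\max_{i\ge1}R_T^\pi(f_i)\ge\pmin Ta/4$.
\end{lemma}

\begin{proof}
Let $\mathbb P_i$ be the law of the history under $f_i$. Bernoulli divergences satisfy $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. The chain rule therefore gives
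\[
\frac1N\sum_{i\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{2a^2T'}{Nc_0(1-c_0)}\le\frac18 .
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. If $T_i$ counts the periods spent in $B_i$, then $\frac1N\sum_i\E_iT_i\le T/N+T/4\le T/2$. So for some $i$, at least $T/2$ periods are spent outside $B_i$ in expectation under $f_i$.
\end{proof}

\subsection{Construction of the Instances}

\paragraph{The base function.}
Let $p_1<p_2<p_3$ divide $\cP$ into four equal parts, and put $Q=[\pmin,p_1]$. Define
\[
g_0(p)=\frac{\tau_0}{p}-\frac{\tau_0}2(p-p_3)_+^\beta ,
\]
where $\tau_0\in(0,\pmin/2]$ is so small that each of the two terms lies in $\cH(\beta,L/4)$. Then $\tau_0/2\le g_0\le1/2$. The revenue of $g_0$ is at most $\tau_0$, with equality on $[\pmin,p_3]$.

The $(l+1)$-th difference of $(p-p_3)_+^\beta$ with step $u$, started at $p_3-lu$, has absolute value $u^\beta$. The differences of $\tau_0/p$ have exact order $u^{l+1}$. If $\beta<l+1$ we use the difference at $p_3$, and if $\beta=l+1$ we use one inside $[p_2,p_3]$. This gives $M>0$ such that $\omega(g,s)\ge Ms^\beta$ on $(0,1]$ whenever $g-g_0$ is constant on $[p_2,1]$. After decreasing $M$, the same bound holds for $g=-\frac{\tau_0}2(p-p_3)_+^\beta$. Every smooth part below is of one of these two kinds.

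In every construction the amplitude $a$ tends to zero, so we can take $c_0=\tau_0/4$ in Lemma~\ref{lem:test}.

\paragraph{Cancelled ramps.}
Let $\beta>1$, and let $N_1,n\ge1$ be integers. Split $Q$ into $N_1$ bins of length $h=|Q|/N_1$. Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. For a bin $[x,x+h]$ put
\[
u(p)=c_2h^\beta\chi\big((p-x)/h\big),\qquad a=c_2h^\beta/n .
\]
The constant $c_2\le\sqrt{c_1}$ is so small that $u\in\cH(\beta,L/4)$ and $u'\le\tau_0$.

Let $x=x_0<\dots<x_n=x+h$ satisfy $u(x_i)=ia$. We call the intervals $(x_{i-1},x_i]$ \emph{blocks}. Over all b ins there are $N=nN_1$ disjoint blocks. We cancel $u$ by one of two nondecreasing functions:
\begin{itemize}
\item \emph{exact cancellation:} $v=u$;
\item \emph{staircase cancellation,} when $n=j^2$: $\ v=(a/j)\lceil ju/a\rceil$, which takes $j^3+1$ values.
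\end{itemize}
In both cases $v(x_i)=ia$. For a block $B=(x_{i-1},x_i]$, let $v_B=(i-1)a$ on $B$ and $v_B=v$ elsewhere. Then $v_B$ is nondecreasing, takes no new values, and has total increase $c_2h^\beta$. Set $f_0=g_0$ and
\[
f_B=(f_0+u)-v_B .
\]
This function is nonincreasing, and its smooth part is $f_0+u$.

The difference $f_B-f_0$ vanishes outside the bin. On $B$ it increases from $0$ to $a$. On the rest of the bin it is zero under exact cancellation, and lies in $[-a/j,0]$ under staircase cancellation. Since $n(a/j)^2=a^2$, both cases give $\sum_B(f_B-f_0)^2\le2a^2\mathbf 1_Q$. Under $f_B$, the revenue is at least $\tau_0+\pmin a$ at $x_i$, and at most $\tau_0$ outside $B$.

Since $h\le1/N_1$, the condition $a^2T'\le c_1N$ holds whenever
\begin{equation}\label{eq:hide}
n^3N_1^{2\beta+1}\ge T'.
\end{equation}
If $T'\to\infty$, then \eqref{eq:hide} also forces $N\to\infty$ and $a\le c_2/N\to0$. Lemma~\ref{lem:test} then gives regret at least $cTa$, where $a\asymp1/(nN_1^\beta)$.

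\subsection{Proof of Theorem~\ref{thm:lower}}

The classes increase with $K$, so we may assume $K\le T^{1/3}$. We obtain each term of \eqref{eq:rate} from Lemma~\ref{lem:test} with $T'=T$.

\emph{The term $T^\theta$.} Split $Q$ into $N=\lceil T^{1/(2\beta+1)}\rceil$ bins of length $h$. Let $f_0=g_0$. Obtain $f_i$ by adding a fixed $C^\infty$ bump, rescaled to the interior $B_i$ of bin $i$ and to height $a=ch^\beta$. For small $c$, these functions lie in $\cH(\beta,L)$, are nonincreasing if $\beta\ge1$, and satisfy the hypotheses of the lemma. The regret is at least $cT^\theta$. This settles $\beta\le1$, so let $\beta>1$ from now on.

\emph{The term $K^\gamma T^\theta$.} We may assume $K\ge2$. Use staircase cancellation with
\[
j=\lfloor(K-1)^{1/3}\rfloor,\qquad n=j^2,\qquad N_1=\lceil(T'/n^3)^{1/(2\beta+1)}\rceil .
\]
Then $\lambda=-v_B$ takes at most $K$ values, and \eqref{eq:hide} holds. Whenever $T'\ge K^2$,
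\begin{equation}\label{eq:amp}
a\asymp K^{-2/3}(K^2/T')^{\frac\beta{2\beta+1}}=K^\gamma(T')^{\theta-1}.
\end{equation}
With $T'=T$, the regret is at least $cK^\gamma T^\theta$.

\emph{The term $\rho^{\frac{\beta-1}{3\beta}}T^{2/3}$.} If $\rho\le T^{-\beta/(2\beta+1)}$, this term is at most $T^\theta$. Otherwise use exact cancellation with
\[
N_1=\lceil\rho^{-1/\beta}\rceil,\qquad n=\big\lceil(T\rho^{(2\beta+1)/\beta})^{1/3}\big\rceil .
\]
Then $\zeta=-v_B$ has total drop at most $\rho$, and \eqref{eq:hide} holds. Moreover $Ta\asymp T\rho/n\asymp\rho^{\frac{\beta-1}{3\beta}}T^{2/3}$.

\emph{The term $\sqrt{KT}$.} We may assume $K\ge5$, since otherwise this term is $O(T^\theta)$. Partition $Q$ into $N=K-1$ equal intervals $B_i$, each containing its right endpoint $x_i$. Let $\lambda=\tau_0/x_i$ on $B_i$ and $\lambda=\tau_0$ on $(p_1,1]$. Put
\[
f_0=\lambda-\tfrac{\tau_0}2(p-p_3)_+^\beta,\qquad f_i=f_0+a\mathbf 1_{B_i},\qquad a=c\sqrt{N/T}.
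\]
Consecutive values of $\lambda$ on $Q$ differ by at least $\tau_0|Q|/N$. Also $a\le c/N$, because $N^3\le T$. Hence $\lambda+a\mathbf 1_{B_i}$ is nonincreasing for small $c$. Under $f_i$, the revenue is $\tau_0+x_ia$ at $x_i$, and at most $\tau_0$ outside $B_i$. The lemma gives regret at least $c\sqrt{KT}$. \qed

\subsection{Proof of Theorem~\ref{thm:noK}}

Let $U=T^\theta\ln^kT$, for some fixed $k\ge0$, bound the regret on $\cF(\beta,L,M,1,0)$. Put $T'=(C_1U/K^\gamma)^{1/\theta}$ for a large constant $C_1$. Since $\gamma/\theta<2/3$ and $\kappa<1/3$, we have $T'/K^2\to\infty$. Use staircase cancellation with this $T'$. By \eqref{eq:amp}, $aT'\asymp C_1U$.

Add to $f_0$, and hence to every $f_B$, a fixed $C^\infty$ bump supported in $(p_1,p_2)$ and scaled to height $\pmin a/2$. As $a\to0$, all these functions stay in their classes. Under $f_B$, prices outside $B$ still have $\Delta\ge\pmin a/2$.

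Under the new $f_0$, which is smooth, every price in $Q$ has $\Delta\ge\pmin^2a/2$. The expected time spent in $Q$ is therefore at most $2U/(\pmin^2a)$. This is at most $T'$ when $C_1$ is large. Lemma~\ref{lem:test} gives regret of order at least
\[
Ta\asymp TU/T'=\widetilde\Omega\big(K^{\gamma/\theta}T^\theta\big). \tag*{\qedsymbol}
\]

\section{PROOF OF THE ESTIMATION GUARANTEE}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
By \eqref{eq:range}, $T^{-1/10}\le\delta_0\le T^{-c}$. In particular, $1/y$ and the size of the grid are polynomial in $T$.

\emph{Duration.} The number of periods is at most
\[
C\Lambda^4y^{-2}\delta_0^{-2}=C\Lambda^{4+2/\beta_0}K^{2/\beta_0}\delta_0^{-2-2/\beta_0}.
\]
We have $K^{2/\beta_0}\le\delta_0^{5/\beta_0}\sqrt{KT}$ and $2+2/\beta_0\le4/\beta_0$. So the duration is at most $C\Lambda^{4+2/\beta_0}\delta_0^{1/\beta_0}\sqrt{KT}\le\sqrt{KT}$.

\emph{Bias.} Write $\nabla\phi(x)=\phi(x+y)-\phi(x)$, and note that $|\nabla g|\le Ly^{\beta_0}$. Condition on $X_i=x$, and first suppose that $\nabla\lambda(x)=0$. Before clipping, the measurement equals $\nabla g(x)+\nabla\zeta(x)+\xi$. Here $\xi$ is bounded and centered, and $|\xi|\le2y^{\beta_0}$ except with probability $4e^{-2\Lambda}$. When this bound holds, $\nabla g(x)+\xi$ lies in the clipping range. Clipping is $1$-Lipschitz, so
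\[
\big|\E[D_i\mid X_i=x]-\nabla g(x)\big|\le|\nabla\zeta(x)|+Ce^{-2\Lambda}.
\]
The set where $\nabla\lambda\ne0$ has measure at most $Ky$, and on it the left side is at most $2\Lambda y^{\beta_0}$. Monotonicity of $\zeta$ gives $\int|\nabla\zeta|\le y\rho$. Hence
\[
\Big|\E\hat g(p)-\frac1y\int_{\pmin}^{\min\{p,1-y\}}\nabla g(x)\,dx\Big|\le\rho+2K\Lambda y^{\beta_0}+\frac{Ce^{-2\Lambda}}y\le4\delta_0 .
\]
The normalized integral is the difference of two averages of $g$ over intervals of length $y$. It equals $g(p)-g(\pmin)+O(y^{\beta_0})$, and $y^{\beta_0}\le\delta_0$.

\emph{Concentration.} The value $\hat g(p)$ is an average of $n_0$ independent terms, each at most $\Lambda y^{\beta_0-1}$ in absolute value. By Hoeffding's inequality, it deviates from its mean by more than $\delta_0$ with probability at most $2e^{-\Lambda/2}$. A union bound shows that, with probability at least $1-1/T$,
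\[
|\hat g(p)-g(p)+g(\pmin)|\le C\delta_0\qquad\text{at every grid point.}
\]

\emph{From $\hat g$ to $\hat\beta$.} Given a progression in the definition of $\omega(g,s)$, round its start and its step down to the grid. The new progression lies in $\cP$, and each node moves by at most $(l+2)\delta_0^{1/\beta_0}$. This changes the finite difference of $g$ by at most $C\delta_0$. Finite differences annihilate constants, so
\[
|\hat\omega-\omega(g,s)|\le C\delta_0=Cs^{l+2}=o(s^\beta).
\]
Thus $Ms^\beta/2\le\hat\omega\le Cs^\beta$, and $|\hat\beta-\beta|\le C/\ln(1/s)\le C/\ln T$.
\end{proof}

\section{PROOFS OF THE REGRET UPPER BOUNDS}

\subsection{Proof of Lemma~\ref{lem:remez}}

The proof applies twice the maximal-determinant argument behind barycentric spanners \citep{AK08}. All polynomials $P$ have degree less than $l$.

Let $\nu$ be the uniform law on $A$, and draw $X_0,\dots,X_l$ independently from it. Let $E$ be the event that $\{X_1,\dots,X_l\}$ has the largest absolute Vandermonde determinant among the $l$-element subsets of the sample. By symmetry, $\Pr(E)\ge1/(l+1)$. Lagrange coefficients are ratios of such determinants, so on $E$
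\begin{equation}\label{eq:span}
|P(X_0)|\le\sum_{i=1}^l|P(X_i)|\qquad\text{for all }P.
\end{equation}
Let $A'=\{x\in A:\Pr(E\mid X_0=x)\ge l\alpha\}$. Since $l\alpha=1/(2(l+1))$ and $\Pr(E)\le\nu(A')+l\alpha$, we have $\nu(A')\ge l\alpha$.

Let $\mathcal B=\{P:\nu(|P|>1)<\alpha\}$. Fix $P\in\mathcal B$ and $x\in A'$. The probability that $|P(X_i)|>1$ for some $i\ge1$ is less than $l\alpha$. So, given $X_0=x$, with positive probability $E$ occurs and $|P(X_i)|\le1$ for all $i\ge1$. By \eqref{eq:span}, $|P(x)|\le l$.

As $A'$ is infinite, $\mathcal B$ is therefore bounded. It also contains a neighborhood of zero. Choose $P_1,\dots,P_l\in\mathcal B$ whose absolute determinant is at least half the supremum over all such choices. By Cramer's rule, each $P\in\mathcal B$ equals $\sum_ic_iP_i$ with $|c_i|\le2$.

Consider the part of the convex hull of $A$ where $\sum_iP_i^2\le l^3$. It contains $A'$. It has at most $l$ components, because $\sum_iP_i^2$ has degree at most $2l-2$. So one component $I$ has $\nu(I)\ge\alpha$. By Cauchy--Schwarz, every $P\in\mathcal B$ satisfies $\sup_I|P|\le2l^2$.

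For any nonzero $P$, the polynomial $3l^2P/\sup_I|P|$ is consequently not in $\mathcal B$. This is the required inequality with $I(A)=I$. \qed

\subsection{Proof of Lemma~\ref{lem:sbp}}

\paragraph{Part (a).}
The grid has $N\asymp T^{1/(2\beta+1)}$ points. By \eqref{eq:oneside}, one of them has $\Delta\le(L+1)N^{-\beta}$. With probability $1-O(1/T)$, successive elimination on $N$ arms with rewards in $[0,1]$ accumulates gaps of at most $C\sqrt{NT\ln T}$ relative to the best arm \citep[Chapter 1]{S19}. Adding the two contributions proves (a).

\paragraph{Part (b).}
We first record some properties of the parameters. We have $h\to0$ and $h\ge T^{-1/3}$, so $h^b\asymp h^\beta$. Also $n\eps\ge\sqrt{n^3/(hT)}=h^b$. From \eqref{eq:param} we obtain
\begin{equation}\label{eq:facts}
n^3\ge K^2,\qquad \rho+h^\beta\le Cn\eps,\qquad \eps\ge T^{-1/2},\qquad T\eps\le h^{\frac{b-1}3}T^{2/3}+\sqrt{KT}\le C\cR_T .
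\end{equation}
For the last inequality, the middle expression is at most $2T^{2/3}$. For $\beta>1$, the two possible values of $h$ give the two remaining terms of \eqref{eq:rate}. Replacing $b$ by $\beta$ costs only a constant factor, because $h=\rho^{1/b}$ forces $\rho\ge T^{-(l+1)/3}$.

We let the algorithm finish all its phases, even beyond period $T$. This can only increase $\sum_t\Delta(p_t)$. There are $O(\ln T)$ phases. Each slope test removes at least a fraction $\alpha$ of $A$, so there are $O(\ln T)$ tests per bin and phase. Only intervals longer than $T^{-3}$ are bisected. The algorithm therefore makes at most $T^4$ estimates and tests.

We work on the event that every estimate has its stated accuracy and that every test satisfies the two counting events in Step 2. Each of these fails with conditional probability at most $2e^{-c\Lambda}$, so the event has probability $1-O(1/T)$.

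Call a price \emph{$\eps$-optimal} if $\Delta\le\eps$. We prove by induction that the following hold at the start of every phase, and after the last one:
\begin{enumerate}
\item[(I1)] $\Delta\le64\eta$ on $S$, and $|\tau-r^*|\le64\eta$.
\item[(I2)] Every $\eps$-optimal price lies in $S$ or in a dropped interval. If $\pmin$ is $\eps$-optimal, its singleton is in $S$.
\end{enumerate}
Both are true initially. Fix a phase, so that $\eta\ge\eps$, and assume that they held at the start of this phase and of all earlier ones.

\paragraph{Step 1: The smooth part varies little on $S$.}
Write $F=G+\lambda+\zeta$ with $G(p)=g(p)-\tau/p$. By (I1), $|F|=|r-\tau|/p\le C\eta$ on $S$. On each bin $W$, Taylor's theorem gives a polynomial $P$ of degree less than $l$ with
\begin{equation}\label{eq:taylor}
|G'-P|\le Ch^{\beta-1}\qquad\text{almost everywhere on }W.
\end{equation}
For $\beta=1$, the function $G$ is Lipschitz and we take $P=0$.

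Let $K_W+1$ be the number of values of $\lambda$ on $W$. Then $\sum_WK_W\le K$. We claim that
\begin{equation}\label{eq:var}
V_W:=\int_{S\cap W}|G'|\le C(K_W+n)\eta .
\end{equation}
Partition $W$ into at most $K_W+l$ intervals $J$, on each of which $\lambda$ is constant and $P$ does not change sign. For $x<x'$ in $S\cap J$, two applications of \eqref{eq:taylor} give
\[
\int_x^{x'}|G'|\le|G(x')-G(x)|+Ch^{\beta-1}|J|\le C\eta+\zeta(x)-\zeta(x')+Ch^{\beta-1}|J| .
\]
Take the supremum over $x,x'$ and sum over $J$. This yields $V_W\le C(K_W+l)\eta+\rho+Ch^\beta$, and \eqref{eq:facts} gives \eqref{eq:var}. This bound does not depend on the number of intervals in $S$.

\paragraph{Step 2: Each slope test is valid and not wasteful.}
Consider a test on $A\subset S\cap W$, and write $m=|A|$ and $I=I(A)$. We show that
\begin{equation}\label{eq:sigma}
F(p')-F(p)\le\sigma(p'-p)\ \text{ for }p<p'\text{ in }I,\qquad\text{and}\qquad \sigma m\le C\Lambda(K_W+n)\eta .
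\end{equation}

Call a draw $X$ \emph{clean} if the following three conditions hold:
\begin{itemize}
\item $[X,X+y]$ lies in one interval of $A$;
\item $\lambda(X)=\lambda(X+y)$;
\item $\zeta(X)-\zeta(X+y)\le16y\rho/(\alpha m)$.
\end{itemize}
The first or second condition fails with probability at most $(N_A+K)y/m=\alpha/16$. The drop of $\zeta$, restricted to draws that satisfy the first condition, has expectation at most $y\rho/m$. By Markov's inequality, a draw is therefore unclean with probability at most $\alpha/8$.

Put $\bar P(x)=y^{-1}\int_x^{x+y}P$, again a polynomial of degree less than $l$. By \eqref{eq:facts} and $m\le h$, both $\rho/m$ and $h^{\beta-1}$ are at most $C\delta$. Hence every clean draw satisfies
\begin{equation}\label{eq:clean}
\Big|Z-\frac1y\int_X^{X+y}G'\Big|\le C\delta,\qquad |Z-\bar P(X)|\le C\delta .
\end{equation}

\emph{First counting event.} By Lemma~\ref{lem:remez}, a draw is clean and has $3l^2|\bar P(X)|\ge\sup_I|\bar P|$ with probability at least $7\alpha/8$. By Hoeffding's inequality, at least $\alpha\Lambda/2$ draws are of this kind, except with probability $e^{-c\Lambda}$. Then \eqref{eq:clean} gives $\sup_I|\bar P|\le C(q+\delta)$.

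To pass from $\bar P$ to $P$, write
\[
\bar P=P+\mathcal NP,\qquad \mathcal NP=\sum_{i\ge1}\frac{y^i}{(i+1)!}P^{(i)} .
\]
We have $y\le\alpha m\le|I|$. By rescaling $I$ to unit length and using equivalence of norms on polynomials, $\mathcal N$ has operator norm at most $C$ for the sup-norm on $I$. Since $\mathcal N^l=0$, we get $P=\sum_{i<l}(-\mathcal N)^i\bar P$, and so $\sup_I|P|\le C\sup_I|\bar P|$.

With \eqref{eq:taylor}, it follows that $|G'|\le C(q+\delta)\le\sigma$ almost everywhere on $I$. As $\lambda+\zeta$ is nonincreasing, this proves the first half of \eqref{eq:sigma}.

\emph{Second counting event.} By Fubini's theorem,
\[
\E\Big[\mathbf 1\{X\text{ clean}\}\,\frac1y\int_X^{X+y}|G'|\Big]\le\frac{V_W}m .
\]
So with probability at most $\alpha/4$, a draw is unclean or has $y^{-1}\int_X^{X+y}|G'|>8V_W/(\alpha m)$. Fewer than $\alpha\Lambda/2$ draws are of this kind, except with probability $e^{-c\Lambda}$. Then \eqref{eq:clean} gives $q\le8V_W/(\alpha m)+C\delta$. With \eqref{eq:var} and $\delta m=n\eta$, this proves the second half of \eqref{eq:sigma}.

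\paragraph{Step 3: There are few intervals.}
We count the cuts made in bin $W$ during the phase. They are of three kinds.
\begin{itemize}
\item Each test makes at most two cuts at the endpoints of $I$. This gives $O(\ln T)$ cuts.
\item An interval may be bisected because it is longer than $\eta/\sigma$. Starting from an interval $J$, this happens at most $2\sigma|J|/\eta$ times. By \eqref{eq:sigma}, each test leads to at most $C\Lambda(K_W+n)$ such cuts.
\item An interval may be bisected because $\hat F(x)-\hat F(x')>3\eta$. Then $F(x)-F(x')>\eta$, so either $\lambda(x)>\lambda(x')$ or
\[
\int_x^{x'}|G'|+\zeta(x)-\zeta(x')>\eta .
\]
At a fixed recursion depth, these intervals lie in $S\cap W$ and do not overlap, even across different tests. Their number is at most $K_W+(V_W+\rho)/\eta\le C(K_W+n)$. There are $O(\ln T)$ depths.
\end{itemize}
The phase thus makes at most $C\Lambda(K_W+n)\ln T$ cuts in $W$. Summing over this and all earlier phases, $W$ has been divided into at most
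\begin{equation}\label{eq:count}
C\Lambda^2(K_W+n)
\end{equation}
pieces. Over all bins this is at most $C\Lambda^2(K+n/h)=C\Lambda^2T\eps^2\le T$. Every dropped piece has length at most $T^{-3}$, so the dropped pieces have total measure at most $T^{-2}$.

\paragraph{Step 4: The invariants are preserved.}
Let $[x,x']$ be accepted and $p\in[x,x']$. By \eqref{eq:sigma} and the acceptance rule,
\[
\hat F(x)-5\eta\le F(x')-\eta\le F(p)\le F(x)+\eta\le\hat F(x)+2\eta .
\]
Since $r(p)=\tau+pF(p)$, the revenue $r(p)$ differs from the score by at most $5\eta+h|F(p)|\le6\eta$. The same holds for the singleton.

Next, some $\eps$-optimal price lies in an accepted interval. Choose $p^\circ$ with $\Delta(p^\circ)\le\eps/2$. By \eqref{eq:oneside}, all prices in $\cP\cap[p^\circ-\eps/(2L+2),\,p^\circ]$ are $\eps$-optimal. If this set contains $\pmin$, the singleton is accepted by (I2). Otherwise the set has length $\eps/(2L+2)>T^{-2}$, so the dropped pieces do not cover it. By (I2), part of it is accepted.

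The new value $\tau'$ of $\tau$ therefore lies in $[r^*-7\eta,\,r^*+6\eta]$. An accepted interval containing an $\eps$-optimal price has score at least $r^*-7\eta\ge\tau'-13\eta$, and is retained. This proves (I2). Every retained price has revenue at least $\tau'-19\eta\ge r^*-26\eta$. Since $26\eta\le64(\eta/2)$, (I1) holds as well.

\paragraph{Step 5: Summing the regret.}
By \eqref{eq:count}, $N_A+K\le C\Lambda^2(K+n)$. Recall that $\delta y=\alpha n\eta/(16(N_A+K))$. One slope test therefore takes at most
\[
2\Lambda\Big\lceil\frac\Lambda{(\delta y)^2}\Big\rceil\le C\Lambda^6\,\frac{(K+n)^2}{n^2\eta^2}\le\frac{C\Lambda^6n}{\eta^2}
\]
periods, where we used $K^2\le n^3$. By \eqref{eq:count} again, the calls to \textsc{Refine} in bin $W$ take at most $C\Lambda^3(K_W+n)/\eta^2$ periods per phase.

Summing over tests and bins, a phase lasts at most $C\Lambda^7(n/h+K)/\eta^2$ periods. Every price posted in it lies in $S$, and so has $\Delta\le64\eta$. After the last phase, the posted price has $\Delta\le64\eps$. The values of $\eta$ are geometric, so
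\[
\sum_{t=1}^T\Delta(p_t)\le\frac{C\Lambda^7(n/h+K)}\eps+64T\eps\le C\Lambda^7T\eps\le C\Lambda^7\cR_T
\]
by \eqref{eq:param} and \eqref{eq:facts}. \qed

\end{document}
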